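# Homomorphic Sensing: ℓ₁ Recovery and the Effective Number of Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

In homomorphic sensing, linear measurements $Ax^*\in\mathbb R^m$ are observed after an unknown matrix from a finite set $\mathcal T$ has acted on them. Conditions are known under which $\ell_0$ minimization identifies a sparse $x^*$. We develop the corresponding theory of $\ell_1$ minimization and global stability, for Gaussian $A$ and every finite orthogonal group $\mathcal T$. One number governs it: the effective number of measurements $\nu=m(1-\kappa)$, where $\kappa$ is the mean correlation that $\mathcal T$ can create between two independent Gaussian vectors. The classical recovery guarantee for any norm holds with $m$ replaced by $\nu$. For sparse vectors with entries of equal magnitude, $\ell_1$ minimization has a sharp transition at $m(1-\kappa^2)=2k\log(n/k)$ in the highly undersampled regime. It recovers all compressible signals stably if $\nu\gtrsim k\log n$, and no decoder does so unless $\nu\gtrsim k\log(n/m)$. For permutations $\nu\asymp\log\log m$, and $\ell_1$ minimization can fail already on $2$-sparse vectors. The key step is a comparison inequality for Gaussian measures on orbit spaces, proved by optimal transport.

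## 1. Introduction

Compressed sensing rests on two counts. The first is algebraic: $2k$ generic linear measurements determine a $k$-sparse vector of $\mathbb R^n$. The second is metric: on the order of $k\log(n/k)$ Gaussian measurements allow $\ell_1$ minimization to recover it, even when the data are noisy and the vector is only nearly sparse (Candès et al., 2006; Cohen et al., 2009).

*Unlabeled sensing* (Unnikrishnan et al., 2018) withholds the order of the measurements. *Homomorphic sensing* (Tsakiris & Peng, 2019) allows any finite set $\mathcal T$ of matrices in place of the permutations $\mathcal S_m$. With noise, the data are

$$\bar y=T^*Ax^*+\omega,\qquad T^*\in\mathcal T\text{ unknown},\qquad \|\omega\|\le\eta. \tag{1}$$

Peng et al. (2021) carried the first count over to this model. In particular, $2k$ measurements still suffice under an unknown permutation. They also proved local stability, and they left $\ell_1$ relaxation and probabilistic noise guarantees as open directions. We determine the second count, by analyzing

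$$\min_{x\in\mathbb R^n}\|x\|_1\quad\text{s.t.}\quad\|\bar y-TAx\|\le\eta,\ \ T\in\mathcal T. \tag{2}$$

Earlier work concerns i) known transformations, ii) particular groups, and iii) general families.

**Known transformations.** For $\mathcal T=\{I\}$, recovery of a fixed signal has a phase transition at the statistical dimension of the descent cone. This is $(2+o(1))k\log(n/k)$ when $k=o(n)$ (Donoho & Tanner, 2009; Chandrasekaran et al., 2012; Amelunxen et al., 2014).

**Particular groups.** Sign matrices give real phase retrieval. There, (2) succeeds with $O(k\log(n/k))$ measurements (Voroninski & Xu, 2014), and it is stable and instance optimal (Gao et al., 2015; Xia & Xu, 2025). Xia et al. (2024) found the limiting condition number $\sqrt{\pi/(\pi-2)}$, which is $\sqrt{m/\nu}$ in our notation. Chen & Maleki (2026) study instance optimality for nonlinear observations. For permutations, statistical limits under random noise appear in Hsu et al. (2017), Zhang & Li (2023) and Gong et al. (2026).

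**General families.** Here the available results are qualitative or local. Peng & Tsakiris (2021) treat subspace arrangements. Amir et al. (2025) prove, by compactness, that generalized phase retrieval over compact groups is bi-Lipschitz on generic priors. Their measure of information is the dimension of the orbit space, which equals $m$ for every finite group.

### 1.1. Contributions of this paper

Throughout, $\mathcal T$ is a finite group of orthogonal $m\times m$ matrices, and $A\in\mathbb R^{m\times n}$ has i.i.d. $\mathcal N(0,1)$ entries. For independent standard Gaussian vectors $h,h'\in\mathbb R^m$, put

$$\kappa:=\frac1m\,\mathbb E\max_{T\in\mathcal T}\langle h,Th'\rangle\in[0,1],\qquad \nu:=m(1-\kappa). \tag{3}$$

We call $\nu$ the *effective number of measurements*. Since $-I$ may belong to $\mathcal T$, recovery is understood up to sign.

**Sparse homomorphic sensing.** The guarantee of Chandrasekaran et al. (2012) holds for every norm with $m$ replaced by $\nu$, with no loss in the leading constant (Theorem 1). For sparse vectors with entries of equal magnitude, the exact $\ell_1$ threshold is $m(1-\kappa^2)=2k\log(n/k)$ (Theorem 2, Corollary 1).

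**Noisy homomorphic sensing.** If $\nu\ge Ck\log n$, one matrix $A$ serves all signals and all noise levels, with noise amplification $O(\nu^{-1/2})$ (Theorem 3). No decoder improves the order of this amplification. When $n\ge m^{1+\Omega(1)}$, none improves the order of the sparsity either (Theorem 4).

**Unlabeled compressed sensing.** Labels cost nothing in the first count and almost everything in the second: $m$ shuffled Gaussian measurements are worth about $\log\log m$ labeled ones (§5).

**A broader picture.** Evaluating (3) gives the sample complexity of other models, including local shuffles and shuffled packets (§6).

## 2. The effective number of measurements

We write $\|\cdot\|$ for the Euclidean or operator norm, and $C,c$ for positive absolute constants that may change between occurrences. The vectors $g,h,h'\in\mathbb R^m$ and $\zeta\in\mathbb R^n$ are independent and standard Gaussian unless defined otherwise. Let

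$$d(y,z):=\min_{T\in\mathcal T}\|y-Tz\|,\qquad d_\pm(x,x'):=\min\{\|x-x'\|,\|x+x'\|\}.$$

Then $d$ is a pseudometric and $\mathbb E\,d(h,h')^2=2\nu$. Every feasible point $x$ of (2) satisfies $d(Ax,Ax^*)\le2\eta$, and $x^*$ is feasible.

### 2.1. Gaussian tools

We use three sets of published facts.

**(G1) Concentration.** An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It exceeds its mean, or its median, by more than $\tau L$ with probability at most $e^{-\tau^2/2}$, and likewise for the lower tail. The singular values of a standard Gaussian $p\times q$ matrix, $p\ge q$, lie within $\sqrt q+\tau$ of $\sqrt p$ with probability at least $1-2e^{-\tau^2/2}$.

**(G2) Gordon's inequalities** (Gordon, 1988; see also Thrampoulidis et al., 2015). Let $B$ be a standard Gaussian $m\times n$ matrix. For a set $Q$ of unit vectors,

$$\mathbb E\min_{\|\xi\|=1}\sup_{v\in Q}\langle\xi,Bv\rangle\ge\mathbb E\sup_{v\in Q}\langle\zeta,v\rangle-\sqrt m.$$

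For any set of triples $(v,w,b)\in\mathbb R^n\times\mathbb R^m\times\mathbb R$,

$$\mathbb P\big(\exists (v,w,b):\|Bv+w\|<b\big)\le2\,\mathbb P\big(\exists (v,w,b):\big\|\|v\|h+w\big\|-\langle\zeta,v\rangle<b\big).$$

**(G3) Caffarelli's theorem** (Caffarelli, 2000; Theorems 1 and 2 of Chewi & Pooladian, 2022). Let $e^{-W}$ be a smooth positive probability density with finite second moment and $\nabla^2W\preceq I$. There is an almost everywhere unique gradient of a convex function that pushes it to $\mathcal N(0,I)$, and this map is $1$-Lipschitz.

### 2.2. A comparison inequality for orbits

Definition (3) involves only centered Gaussians, whereas recovery depends on how $\mathcal T$ acts near $Ax^*$ at every scale. The next result shows that the centered case is the worst one.

**Proposition 1.** *For all $y\in\mathbb R^m$ and $s\in\mathbb R$, we have $\mathbb E\,d(y+sh,y+sh')^2\ge2s^2\nu$.*

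*Proof.* By scaling, take $s=1$. Let $Z=T(y+h)$, with $T$ uniform in $\mathcal T$ and independent of $h$. Its density $e^{-W}$ is $\mathcal T$-invariant, and

$$W(z)=\tfrac12\|z\|^2-\log\sum_{T\in\mathcal T}e^{\langle z,Ty\rangle}+\text{const}.$$

The logarithm is convex in $z$, so $\nabla^2W\preceq I$. Let $\Phi$ be the map of (G3). For each $T\in\mathcal T$, the map $T^{-1}\circ\Phi\circ T$ is also the gradient of a convex function, and it also pushes $e^{-W}$ to $\mathcal N(0,I)$. Uniqueness and continuity give $\Phi(Tz)=T\Phi(z)$. Hence

$$d(\Phi(z),\Phi(z'))=\min_T\|\Phi(z)-\Phi(Tz')\|\le d(z,z').$$

For an independent copy $Z'$ of $Z$, this gives $\mathbb E\,d(Z,Z')^2\ge\mathbb E\,d(h,h')^2=2\nu$. Finally, $d(Z,Z')$ has the law of $d(y+h,y+h')$. ∎

Contraction from Gaussian convolutions was used for other purposes by Valdimarsson (2007). What matters here is that the contraction descends to the orbit space.

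**Proposition 2.** *i) For all $y,z,s$, we have $\mathbb E\,d(y+sh,z)^2\ge s^2\nu$. If $\nu\ge1$, then also $\mathbb E\,d(y+sh,z)\ge|s|\sqrt{\nu-1}$.*

*ii) If $\langle x,x'\rangle\ge0$, then $\mathbb E\,d(Ax,Ax')^2\ge q(x,x')^2$, where*

$$q(x,x')^2:=\nu\|x-x'\|^2+(m-\nu)(\|x\|-\|x'\|)^2. \tag{4}$$

*Proof.* i) Let $X$ be a point of the orbit of $y+sh$ nearest to $z$, and let $X'$ be an independent copy. Proposition 1 gives

$$2s^2\nu\le\mathbb E\|X-X'\|^2\le2\,\mathbb E\|X-z\|^2.$$

The second claim follows from the variance bound in (G1).

ii) For unit vectors with inner product $a\ge0$, the pair $(Ax,Ax')$ has the law of $(\sqrt a\,g+\sqrt{1-a}\,h,\ \sqrt a\,g+\sqrt{1-a}\,h')$. Applying Proposition 1 conditionally on $g$ yields $\mathbb E\max_T\langle Ax,TAx'\rangle\le m-(1-a)\nu$. By homogeneity, the bound for general lengths is $(m-\nu)\|x\|\|x'\|+\nu\langle x,x'\rangle$. Now expand $d^2$. ∎

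It will be convenient to adjoin $-I$ to the group. This decreases $d$, but it costs little.

**Lemma 1.** *The effective number $\nu'$ of $\pm\mathcal T$ satisfies $\sqrt\nu-2\le\sqrt{\nu'}\le\sqrt\nu$.*

*Proof.* The variables $X=d(h,h')$ and $Y=d(h,-h')$ have the same law and variance at most $2$. So $\|X-Y\|_{L^2}\le2\sqrt2$. Since $\sqrt{2\nu'}=\|\min\{X,Y\}\|_{L^2}$, the claim follows. ∎

## 3. Sparse homomorphic sensing

In this section $x^*\ne0$ is fixed before $A$ is drawn, while $T^*$ and $\omega$ may depend on $A$. We fix $\varepsilon\in(0,1)$ and use the condition

$$\varepsilon^4\nu\ge C\log\big(2m\log(3|\mathcal T|)\big). \tag{5}$$

The size of the group enters (5) only through $\log\log|\mathcal T|$.

### 3.1. The scales of an orbit

Exact recovery requires control of competitors arbitrarily close to $x^*$. Only a few scales turn out to matter.

**Lemma 2.** *For any $y$, the nonzero distances $\|Ty-y\|$ meet at most $3\log_2|\mathcal T|$ of the intervals $[2^j,2^{j+1})$, $j\in\mathbb Z$.*

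*Proof.* Let $N(r)$ count the orbit points at distance less than $r$ from $y$. Suppose $\|Ty-y\|\in[2^j,2^{j+1})$. The open balls of radius $2^{j-1}$ about $y$ and $Ty$ are disjoint and contain equally many orbit points. So $N(2^{j+2})\ge2N(2^{j-1})$. Since $1\le N\le|\mathcal T|$, each residue class modulo $3$ contains at most $\log_2|\mathcal T|$ such $j$. ∎

**Proposition 3.** *Assume (5). With probability at least $1-e^{-c\varepsilon^4\nu}$, all $a\ge0$ and $s\in\mathbb R$ satisfy*

$$d(ag+sh,g)\ge(1-\varepsilon)\,q\big((a,s),(1,0)\big).$$

*Proof.* It suffices to obtain the factor $1-C\varepsilon$ for small $\varepsilon$. Write $D$ for the left side and $q$ for $q((a,s),(1,0))$. Put

$$p=(a-1,s),\qquad\Delta=\|p\|,\qquad r=\sqrt{a^2+s^2},\qquad\tau=\varepsilon^2\sqrt\nu.$$

Note that $\sqrt\nu\Delta\le q\le\sqrt m\Delta$.

*A fixed point with $\Delta\ge\varepsilon$.* As a function of $(g,h)$, $D$ is Lipschitz with constant $r+1\le3\Delta/\varepsilon$. Proposition 2 ii) and (G1) give $D\ge q-3(\tau+1)\Delta/\varepsilon\ge(1-6\varepsilon)q$, except with probability $e^{-\tau^2/2}$.

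*A fixed point with $\Delta<\varepsilon$.* Condition on $g$, and suppose that $\gamma=\|g\|$ is within $\tau$ of $\sqrt m$. Put

$$U=a^2\gamma^2+s^2m,\qquad N=\gamma^{-1}\mathbb E_h\max_T\langle ag+sh,Tg\rangle\ge0.$$

Proposition 2 i) with $z=Ng/\gamma$ reads $U-N^2\ge s^2\nu$. Therefore

$$\mathbb E_hD^2=U-2\gamma N+\gamma^2\ge s^2\nu+\phi(\gamma)^2,\qquad \phi(\gamma):=\sqrt{a^2\gamma^2+s^2(m-\nu)}-\gamma.$$

For $\gamma\ge\sqrt m/2$ we have $\phi'(\gamma)=O(\Delta)$. Moreover,

$$\phi(\sqrt m)=\sqrt m(r-1)+O(s^2\sqrt\nu),\qquad r-a=O(s^2).$$

It follows that

$$(\mathbb E_hD^2)^{1/2}\ge\sqrt{\nu s^2+m(r-1)^2}-C\varepsilon\sqrt\nu\Delta\ge q-C'\varepsilon\sqrt\nu\Delta.$$

Since $D$ is $|s|$-Lipschitz in $h$, we get $D\ge(1-C\varepsilon)q$, except with conditional probability $e^{-\tau^2/2}$.

*All points.* Except with probability $e^{-c\tau^2}$, both singular values of $M=[g\ h]$ are within $\tau$ of $\sqrt m$. On this event, suppose that $D<(1-2\varepsilon)q$ at $p$. Then some $T$ satisfies $\|Mp-(Tg-g)\|<(1-2\varepsilon)\sqrt m\Delta$, so

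$$\varepsilon\sqrt m\Delta\le\|Tg-g\|\le2\sqrt m\Delta.$$

Thus $\Delta\le3/\varepsilon$. By Lemma 2, $\Delta$ also lies in one of $C\log(3|\mathcal T|)\log(2/\varepsilon)$ dyadic intervals determined by $g$ alone.

Any subset of the annulus $2^j\le\Delta<2^{j+1}$ has a net of mesh $2^j/\sqrt m$ with $O(m)$ points. Take deterministic nets for the region $\varepsilon\le\Delta\le3/\varepsilon$, $a\ge0$. For $\Delta<\varepsilon$, take nets of the annuli selected by $g$. Condition (5) implies $1/\varepsilon\le m$ and permits a union bound over all net points. Finally, $D$ and $q$ are $2\sqrt m$-Lipschitz in $p$, so passing to a net point costs at most $4\Delta\le\varepsilon q$. ∎

### 3.2. Recovery by norm minimization

**Proposition 4.** *Assume (5). For a nonempty set $\Lambda\subset\mathbb R^n$, let $f(u)=\sup_{z\in\Lambda}\langle z,u\rangle$ and $\beta=\mathbb E\operatorname{dist}(\zeta,\Lambda)$. With probability at least $1-e^{-c\varepsilon^4\nu}$, every $x$ with $\langle x,x^*\rangle\ge0$ satisfies, for both signs,*

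$$d(\pm Ax,Ax^*)\ge(1-\varepsilon)q(x,x^*)-\beta\|x-x^*\|-f(x-x^*). \tag{6}$$

*Proof.* By Lemma 1, passing to $\pm\mathcal T$ multiplies $q$ by at least $1-2/\sqrt\nu$. After adjusting $\varepsilon$, we may therefore assume $-I\in\mathcal T$ and treat one sign. Normalize $\|x^*\|=1$, and write $x=ax^*+v$ with $v\perp x^*$. Let $u=x-x^*$, and let $b(x)$ be the right side of (6).

The restriction of $A$ to $(x^*)^\perp$ is independent of $g=Ax^*$. Condition on $g$ and apply (G2) to the triples $(v,ag-Tg,b(x))$. The probability that (6) fails is at most twice the probability that, for some $x$,

$$d(ag+\|v\|h,g)-\langle\zeta,v\rangle<b(x). \tag{7}$$

Since $v=u-(a-1)x^*$, we have

$$\langle\zeta,v\rangle\le f(u)+\big(\operatorname{dist}(\zeta,\Lambda)+|\langle\zeta,x^*\rangle|\big)\|u\|.$$

By (G1), the bracket is at most $\beta+\varepsilon\sqrt\nu/2$, except with probability $e^{-c\varepsilon^2\nu}$. As $q(x,x^*)\ge\sqrt\nu\|u\|$, Proposition 3 with $\varepsilon/2$ rules out (7). ∎

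Given a norm $\|\cdot\|_\diamond$, let $\mathcal D$ be the cone generated by $\{x-x^*:\|x\|_\diamond\le\|x^*\|_\diamond\}$. Its statistical dimension is $\delta=\mathbb E\operatorname{dist}(\zeta,\mathcal D^\circ)^2$, where $\mathcal D^\circ$ is the polar cone.

**Theorem 1.** *Assume (5) and $(1-\varepsilon)\sqrt\nu>\sqrt\delta$. With probability at least $1-e^{-c\varepsilon^4\nu}$, for all data (1), every minimizer $\hat x$ of $\|\cdot\|_\diamond$ under the constraints of (2) satisfies*

$$d_\pm(\hat x,x^*)\le\frac{2\eta}{(1-\varepsilon)\sqrt\nu-\sqrt\delta}.$$

*Proof.* Choose $x=\pm\hat x$ with $\langle x,x^*\rangle\ge0$. Then $x-x^*\in\mathcal D$. Apply (6) with $\Lambda=\mathcal D^\circ$, for which $f$ vanishes on $\mathcal D$ and $\beta\le\sqrt\delta$. ∎

For $\mathcal T=\{I\}$ this is the classical bound. It applies equally to low-rank matrices with the nuclear norm. For $\ell_1$ and a $k$-sparse $x^*$, one has $\delta\le2k\log(n/k)+O(k)$ (Chandrasekaran et al., 2012).

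### 3.3. The sharp threshold

For the converse we need the quotient property of Gaussian matrices (Gluskin, 1989; Wojtaszczyk, 2010) with its leading constant. Put $\lambda_0=\sqrt{2\log(n/m)}-C_0$, where $C_0$ is a suitable absolute constant.

**Lemma 3.** *Let $n\ge Cm$. With probability at least $1-e^{-m/2}$, every $y\in\mathbb R^m$ equals $Av$ for some $v$ with $v_1=v_2=0$ and $\|v\|_1\le\|y\|/\lambda_0$.*

*Proof.* Choose $m$ disjoint blocks of $\lfloor(n-2)/m\rfloor$ indices in $\{3,\dots,n\}$. Let $Q$ consist of the vectors with one entry $\pm1/m$ in each block and zeros elsewhere. They have $\ell_1$ norm $1$ and length $m^{-1/2}$. The usual estimate for Gaussian maxima gives $\mathbb E\max_{v\in Q}\langle\zeta,v\rangle\ge\sqrt{2\log(n/m)}-C$.

By (G2) and (G1), $\min_{\|\xi\|=1}\max_{v\in Q}\langle\xi,Av\rangle\ge\lambda_0$ with the stated probability. Thus $A(\operatorname{conv}Q)$ contains the ball of radius $\lambda_0$. ∎

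Call $x^*$ *flat* if its nonzero entries have equal magnitude. Set $\mu:=m(1-\kappa^2)=(1+\kappa)\nu$.

**Theorem 2.** *Let $\eta=0$.*

*i) Assume (5), and let $x^*$ be flat with $k$ nonzero entries. If*

$$(1-\varepsilon)\sqrt\mu>\sqrt k\,\big(\sqrt{2\log(n/k)}+2\big),$$

*then with probability at least $1-e^{-c\varepsilon^4\nu}$ every minimizer of (2) is $\pm x^*$.*

*ii) Let $n\ge Cm$ and $\tau>0$, and let $x^*$ have a zero entry. If*

$$\sqrt\mu+\tau<\big(\|x^*\|_1/\|x^*\|-1\big)\lambda_0,$$

*then with probability at least $1-e^{-\tau^2/4}-e^{-m/2}$ neither $x^*$ nor $-x^*$ is a minimizer.*

*Proof.* Normalize $\|x^*\|=1$.

i) Let $S$ be the support of $x^*$, $\lambda=\sqrt{2\log(n/k)}$, and $\Lambda=\{z:z_S=0,\ \|z\|_\infty\le\lambda\}$. Then $f(u)=\lambda\|u_{S^c}\|_1$, and

$$\beta^2\le k+n\,\mathbb E(|\zeta_1|-\lambda)_+^2\le k+ne^{-\lambda^2/2}=2k.$$

Let $x$ be a minimizer or its negative, chosen so that $a=\langle x,x^*\rangle\ge0$. Write $q=q(x,x^*)$ and $r=\|x\|\ge a$. Flatness gives $\|x_S\|_1\ge a\sqrt k$, so $\|x_{S^c}\|_1\le\sqrt k(1-a)$. From (4),

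$$q^2/m-(1-\kappa^2)(1-a)^2=(r-\kappa)^2+(1-\kappa)\,a\,\big(2\kappa-(1+\kappa)a\big).$$

If $a\le\kappa$, both terms on the right are nonnegative. If $a>\kappa$, then $r\ge a$ shows that their sum is at least $\kappa^2(1-a)^2$. Hence $q\ge\sqrt\mu(1-a)$. Also $q\ge\sqrt{\mu/2}\,\|x-x^*\|$.

One of the distances in (6) is zero, so $(1-\varepsilon)q\le(2+\lambda)\sqrt{k/\mu}\,q$. The hypothesis forces $q=0$, that is, $x=x^*$.

ii) Let $x^*_j=0$. Then $g=Ax^*$ and $h=Ae_j$ are independent, and

$$\mathbb E\,d(\kappa h,g)^2=\kappa^2m+m-2\kappa^2m=\mu.$$

By (G1), except with probability $e^{-\tau^2/4}$, some $T$ has $\|Tg-\kappa h\|\le\sqrt\mu+\tau$. Write $Tg-\kappa h=Av$ as in Lemma 3. Then $\kappa e_j+v$ is feasible, and its $\ell_1$ norm is at most $1+(\sqrt\mu+\tau)/\lambda_0<\|x^*\|_1$. ∎

**Corollary 1.** *Suppose that $k,m,n/m\to\infty$, that $\log(n/m)\sim\log(n/k)$, and that $\log\log(3|\mathcal T|)=O(\log n)$. Let $x^*$ be flat with $k$ nonzero entries. The probability that noiseless (2) recovers $x^*$ up to sign tends to*

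$$1\ \text{ if }\ \liminf\frac{m(1-\kappa^2)}{2k\log(n/k)}>1,\qquad 0\ \text{ if }\ \limsup\frac{m(1-\kappa^2)}{2k\log(n/k)}<1.$$

*Proof.* In the first case, eventually $\nu\ge k\log(n/k)\gg\log n$, so (5) holds for every fixed $\varepsilon$. In the second case, take $\tau=\sqrt k$. ∎

Near the threshold, the two logarithms agree if $k=o(n)$ and $\kappa$ stays away from $1$. They also agree for arbitrary $\kappa$ if $m=n^{o(1)}$.

## 4. Noisy homomorphic sensing

We now let $x^*$ depend on $A$ and be only approximately sparse. Both arguments of $d(Ax,Ax^*)$ then vary, and a different argument is needed. In §4.1 and §4.2 we assume that $K,m\le n$ and that $n$ exceeds an absolute constant.

### 4.1. Uniform concentration

A single net argument would lose a factor $\sqrt{m/\nu}$. We avoid this by chaining along a martingale. Let $\mathcal K$ be the set of $n\times2$ matrices whose columns have length at most $2$ and $\ell_1$ norm at most $2\sqrt K$.

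**Lemma 4.** *Let $F:\mathbb R^{m\times2}\to\mathbb R$ be $\sqrt2$-Lipschitz for the Frobenius norm, and let $B$ be a standard Gaussian $m\times n$ matrix. If $\tau\ge C\sqrt{K\log n}$, then with probability at least $1-e^{-c\tau^2}$,*

$$\sup_{X\in\mathcal K}|F(BX)-\mathbb EF(BX)|\le\tau.$$

*Proof.* The supremum is $O(1)$-Lipschitz in $B$. By (G1), it suffices to bound its median by $C\sqrt{K\log n}$. Round the entries of $X$ toward zero to multiples of $n^{-3}$. On the event $\|B\|\le3\sqrt n$, this changes both terms by $O(1)$.

Let $r_1\ge r_2\ge\cdots$ be the row lengths of $X$, padded with zeros. Split $X=\sum_{j\ge0}X_j$, where $X_0$ keeps the $K$ longest rows and $X_j$ keeps those with ranks in $(2^{j-1}K,2^jK]$. The matrices $BX_j$ are independent. Put $M_{-1}=\mathbb EF(BX)$ and

$$M_j=\mathbb E[F(BX)\mid BX_0,\dots,BX_j].$$

As a function of $B$, the increment $M_j-M_{j-1}$ is determined by $\sum_{i<j}X_i$, by $X_j$, and by the $2\times2$ matrix $\sum_{i>j}X_i^\top X_i$. The last has entries in $n^{-6}\mathbb Z\cap[-4,4]$. So at most $n^{C2^jK}$ different increments occur at level $j$.

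Given the earlier blocks, each increment is a centered $\sqrt2\|X_j\|_F$-Lipschitz function of fresh Gaussian columns. By (G1) and a union bound, with probability at least $0.9$, all $X$ and $j$ satisfy

$$|M_j-M_{j-1}|\le C\|X_j\|_F\sqrt{2^jK\log n}.$$

It remains to sum over $j$. Since the $r_i$ decrease,

$$\sum_{j\ge1}\sqrt{2^jK}\,\|X_j\|_F\le\sqrt2\sum_{j\ge1}2^{j-1}K\,r_{2^{j-1}K}\le2\sqrt2\sum_ir_i\le C\sqrt K.$$

The term $j=0$ is also $O(\sqrt K)$. ∎

### 4.2. Reduction to finitely many signals

Call $(S,z,u,t,t')$ *admissible* if $|S|=K$, the vectors $z,u$ are supported on $S$, the vectors $t,t'$ vanish on $S$, and

$$0.99\le\|u\|\le1,\quad\|2z+u\|\ge0.98,\quad\|t\|,\|t'\|\le0.01,\quad\|t\|_1,\|t'\|_1\le0.01\sqrt K.$$

We seek a lower bound on

$$\Psi(z):=d\big(A(z+t),\,A(z+u+t')\big).$$

The difficulty is that $z$ may be very large. We consider two cases.

- **Case I.** The group is arbitrary, and $\|z\|\le R$ for a given $R\ge1$.
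- **Case II.** The group consists of signed permutation matrices, $z$ is unrestricted, and we set $R=1$.

**Lemma 5.** *There is a list of at most $R^Kn^{8K}$ random vectors, each a function of a fixed set of at most $2K$ rows of $A$, with the following property. If $\|A\|\le3\sqrt n$, then for every admissible tuple some listed vector $w$ is supported on $S$ and satisfies*

$$\|2w+u\|\ge0.9,\qquad\Psi(w)\le\Psi(z)+1.$$

*Proof.* In Case I, round $z$ toward zero to the grid $n^{-3}\mathbb Z^n$.

In Case II we argue in the spirit of sample compression. Consider the following linear forms on $\mathbb R^S$: the coordinates, and $w\mapsto(Aw)_i\pm(Aw)_j$ for $i,j\le m$. The grid $\Gamma=n^{-3}\mathbb Z\cap[-n,n]$ divides $\mathbb R$ into closed intervals, two of them unbounded. For each form $\ell$, choose an interval $J_\ell$ containing $\ell(z)$, bounded whenever $|\ell(z)|\le n$.

The polyhedron $\{w:\ell(w)\in J_\ell\text{ for all }\ell\}$ is nonempty. It contains no line, because the coordinates are among the forms. So it has a vertex $w$, which is the unique solution of $K$ equations $\ell(w)=\gamma$ with $\gamma\in\Gamma$. Counting the choice of $S$, there are at most $(n\cdot3n^2\cdot3n^4)^K\le n^{8K}$ such systems, and each involves at most $2K$ rows. List their solutions, using $0$ for singular systems.

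Let $T$ attain the minimum in $\Psi(z)$. Since $\Psi(z)\le\|A(t-u-t')\|$, we have $\|(I-T)Az\|\le7\sqrt n\le n$. Each entry of $(I-T)Az$ is one of our forms evaluated at $z$. Hence $\|(I-T)A(w-z)\|\le\sqrt m\,n^{-3}$, which gives $\Psi(w)\le\Psi(z)+1$.

Finally, either $\|w-z\|_\infty\le n^{-3}$ or $\|w\|_\infty\ge n$. Both imply $\|2w+u\|\ge0.9$. ∎

**Proposition 5.** *Let $\nu\ge CK\log n$. In Case I, take $R=e^{c_1\nu/K}$ for a small absolute constant $c_1$. With probability at least $1-e^{-c\nu}$, every admissible tuple satisfies $\Psi(z)\ge\sqrt\nu/6$.*

*Proof.* Let $A'$ be an independent copy of $A$. Recall that $m\ge\nu$. By (G1) and union bounds, the following hold except with probability $e^{-c\nu}$:

- $\|A\|\le3\sqrt n$;
- $\|A_S^\top A_S-mI\|\le0.01m$ for every set $S$ of $K$ columns;
- every $2K\times K$ submatrix of $A-A'$ has norm at most $0.01\sqrt\nu$.

We also use that any $v$ is a sum of $K$-sparse vectors of total length at most $\|v\|+\|v\|_1/\sqrt K$. This follows by sorting the entries into blocks of size $K$.

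Let $w$ be given by Lemma 5, and put $a=\|w\|$ and $b=\|w+u\|$.

*Different lengths.* Suppose $|a-b|\ge1/4$. Then

$$\big|\|A(w+u)\|-\|Aw\|\big|=\frac{|\langle Au,A(2w+u)\rangle|}{\|A(w+u)\|+\|Aw\|}\ge\frac{|a-b|-0.01}{1.01}\sqrt m\ge0.23\sqrt m.$$

Also $\|At\|,\|At'\|\le0.021\sqrt m$. As $\mathcal T$ preserves lengths, $\Psi(z)\ge0.18\sqrt m-1\ge\sqrt\nu/6$.

*Similar lengths.* Suppose $|a-b|<1/4$. Then $w$ and $w+u$ are nonzero. If $\theta$ is the angle between them,

$$2ab(1-|\cos\theta|)=\min\{\|u\|,\|2w+u\|\}^2-(a-b)^2\ge0.74.$$

This gives $\max\{a,b\}\ge0.6$, and so $b/a\ge1/2$. Let $P$ be the orthogonal projection onto $w^\perp$. Then

$$\|Pu\|^2=b^2\sin^2\theta\ge0.37\,b/a>1/9.$$

Fix an element $w$ of the list, and let $J$ be the set of rows on which it depends. When $w\ne0$, put $g=Aw/a$. Let $B$ agree with $A'$ on the rows in $J$, and with $AP+A'(I-P)$ on the other rows. Conditionally on $g$ and the rows of $A$ in $J$, the matrix $B$ is standard Gaussian.

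For $v\perp w$, the vector $(A-B)v$ vanishes outside $J$ and equals $(A-A')v$ on $J$. Both columns of $X=[\,t,\ Pu+t'\,]\in\mathcal K$ are orthogonal to $w$. Round $\langle u,w\rangle/a$ to $\alpha\in n^{-3}\mathbb Z\cap[-1,1]$, and define

$$F(p,p')=d\big(ag+p,\ (a+\alpha)g+p'\big).$$

Our initial events imply $\Psi(w)\ge F(BX)-0.02\sqrt\nu-1$.

For fixed $X$ of this form, condition further on the columns of $B$ outside $S$. The vector $BPu$ remains Gaussian, so Proposition 2 i) gives $\mathbb E_BF(BX)\ge\frac13\sqrt{\nu-1}$.

Now apply Lemma 4, conditionally and with $\tau=0.01\sqrt\nu$, to each of the at most $3n^3R^Kn^{8K}$ pairs $(w,\alpha)$. For small $c_1$ and large $C$, the total failure probability is at most $e^{-c\nu}$. Outside this event, all tuples in the present case satisfy

$$\Psi(z)\ge\tfrac13\sqrt{\nu-1}-0.03\sqrt\nu-2\ge\sqrt\nu/6.\qquad∎$$

### 4.3. Stable recovery of all signals

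Let $\sigma_k(x)$ be the $\ell_1$ distance from $x$ to the set of $k$-sparse vectors.

**Theorem 3.** *Let $2\le m\le n$ and $\nu\ge Ck\log n$. With probability at least $1-e^{-c\nu}$, for all $x^*\in\mathbb R^n$ and all data (1), every minimizer $\hat x$ of (2) satisfies*

$$d_\pm(\hat x,x^*)\le\frac{13\,\eta}{\sqrt\nu}+\frac{\sigma_k(x^*)}{\sqrt k}+e^{-c\nu/k}\|x^*\|. \tag{8}$$

*If $\mathcal T$ consists of signed permutation matrices, the last term can be deleted.*

*Proof.* Apply Proposition 5 to $\pm\mathcal T$, with $L=10^6$ and $K=2Lk$. Replace $\hat x$ by $-\hat x$ if necessary, so that $v=\hat x-x^*$ has length $d_\pm(\hat x,x^*)$. We may assume that $\|v\|$ exceeds the second term of (8), and also the third when it is present. Rescale so that $\|v\|=1$. Then $\sigma_k(x^*)\le\sqrt k$, and in Case I also $\|x^*\|\le R$.

Let $S_0$ index the $k$ largest entries of $x^*$. From $\|\hat x\|_1\le\|x^*\|_1$ we get $\|v_{S_0^c}\|_1\le\|v_{S_0}\|_1+2\sigma_k(x^*)$. Hence $\|v\|_1\le4\sqrt k$.

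Choose $S$ of size $K$ containing the $Lk$ largest entries of each of $x^*$ and $v$. Then

$$\|x^*_{S^c}\|^2\le1/(L-1),\qquad\|v_{S^c}\|^2\le16/L.$$

Since also $\|\hat x+x^*\|\ge1$, the tuple $(S,x^*_S,v_S,x^*_{S^c},\hat x_{S^c})$ is admissible. Proposition 5 and Lemma 1 give $2\eta\ge(\sqrt\nu-2)/6$. Thus $\|v\|=1\le13\eta/\sqrt\nu$. ∎

The converse applies to every decoder $\mathcal R:\mathbb R^m\to\mathbb R^n$. The decoder may depend on $A$ and may use unlimited computation.

**Theorem 4.** *Let $n\ge Cm$. With probability at least $1-2e^{-c\nu}$, both of the following hold.*

*i) If for some $L>0$ a decoder satisfies*

$$d_\pm(\mathcal R(TAx),x)\le L\,\sigma_k(x)/\sqrt k+\|x\|/10\quad\text{for all }x\text{ and }T,$$

*then $\nu\ge k\log(n/m)/(4L^2)$.*

*ii) For every $\eta>0$, every decoder has error at least $\eta/\sqrt{2\nu}$ on some data (1) with $x^*$ $1$-sparse.*

*Proof.* With the stated probability, $D:=d(Ae_2,Ae_1)\in(0,2\sqrt\nu]$ and the conclusion of Lemma 3 holds. For large $C$ we have $\lambda_0^2\ge\log(n/m)$. Let $T$ attain $D$.

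i) Write $TAe_1-Ae_2=Av$ as in Lemma 3, and put $x=e_2+v$. The signals $e_1$ and $x$ are orthogonal and can produce the same observation. Also $\sigma_k(x)\le\|v\|_1$. Hence

$$\sqrt{1+\|x\|^2}\le(1+\|x\|)/10+L\|v\|_1/\sqrt k.$$

As $\|x\|\ge1$, this gives $\sqrt k\le L\|v\|_1\le2L\sqrt\nu/\lambda_0$.

ii) Put $s=2\eta/D$. The midpoint of $sTAe_1$ and $sAe_2$ is valid data for both $se_1$ and $se_2$. Their $d_\pm$ distance is $\sqrt2s$. So the error on one of them is at least $s/\sqrt2\ge\eta/\sqrt{2\nu}$. ∎

**Summary.** Suppose that $n\ge m^{1+\Omega(1)}$ and $\nu\ge C\log n$. For every finite orthogonal group, the largest sparsity at which a guarantee of the form (8) is possible has order $\nu/\log n$. The best noise amplification has order $\nu^{-1/2}$. Program (2) attains both.

## 5. Unlabeled compressed sensing

Let $\gamma_N$ be the empirical measure of $N$ samples from the standard Gaussian measure $\gamma$ on $\mathbb R^b$, and let $\gamma_N'$ be an independent copy. If $\mathcal T$ permutes $N$ packets of $b$ measurements each, then $2\nu=N\,\mathbb E W_2^2(\gamma_N,\gamma_N')$, where $W_2$ is the Wasserstein distance. Convexity and the triangle inequality give

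$$\nu\asymp N\,\mathbb E W_2^2(\gamma_N,\gamma). \tag{9}$$

For $b=1$, the expectation has order $(\log\log N)/N$ (Bobkov & Ledoux, 2019). Thus $\nu(\mathcal S_m)\asymp\log\log m$. Theorem 2 ii) with $\tau=\sqrt\nu$, together with Theorem 4 i), now gives the following.

**Corollary 2.** *Let $\mathcal T=\mathcal S_m$ and $m\to\infty$. With probability tending to one:*

*i) If $n\ge m(\log m)^C$, noiseless (2) fails to recover $x^*=e_1+e_2$.*

*ii) If $n\ge Cm$, no decoder satisfies the guarantee of Theorem 4 i) with $k\ge CL^2\log\log m$.*

By contrast, $\ell_0$ minimization recovers every $2$-sparse vector from four shuffled measurements (Peng et al., 2021). Both failures persist if entries or signs are lost as well, because the ambiguous signals remain ambiguous.

## 6. A broader picture

The table lists $\nu$ for several groups. Its last column is the order of $m$ that is necessary and sufficient for (8) when $n\ge m^{1+\Omega(1)}$, by Theorems 3 and 4.

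| Unknown transformation | $\nu$ | Measurements |
|---|---|---|
| Any group of order $e^{o(m)}$ | $(1-o(1))m$ | $k\log n$ |
| Signs | $(1-2/\pi)m$ | $k\log n$ |
| Swaps within pairs | $(1-1/\pi)m$ | $k\log n$ |
| Shuffles within blocks of size $r\ge3$ | $\asymp(m/r)\log\log r$ | $rk\log n/\log\log r$ |
| Shuffled packets of fixed size $b\ge3$ | $\asymp m^{1-2/b}$ | $(k\log n)^{b/(b-2)}$ |

**Small groups.** The Gaussian maximal inequality gives $\kappa\le\sqrt{2\log|\mathcal T|/m}$, which proves the first row. It covers cyclic shifts, and vertex relabelings of measurements on the edges of a complete graph. By Theorem 1, such groups leave the whole Donoho–Tanner curve unchanged. They cannot improve it, since they only enlarge the feasible set.

**Signs and local shuffles.** The number $\nu$ is additive over groups acting independently on disjoint blocks. For one sign it is $\operatorname{Var}|h_1|=1-2/\pi$. For one pair it is $2\operatorname{Var}\max\{h_1,h_2\}=2(1-1/\pi)$. For a block of size $r$, as in the model of Abbasi et al. (2021), it is $\nu(\mathcal S_r)$.

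**Shuffled packets.** For fixed $b\ge3$, Ledoux & Zhu (2021) show that $\mathbb E W_2^2(\gamma_N,\gamma)\asymp N^{-2/b}$. The last row then follows from (9). For example, anonymous sensors that report three readings each need on the order of $(k\log n)^3$ measurements in total.

## 7. Discussion and future work

The single expectation (3) determines what a finite group costs in compressed sensing with Gaussian measurements. Several questions remain open.

We do not know whether the last term of (8) can be removed for all finite groups, although Theorem 1 needs no such term for a fixed sparse signal. Our exact threshold concerns flat signals. In the regime of Corollary 1, the worst $k$-sparse signal is located only within a factor $1+\kappa\le2$. When $n$ is close to $m$, a logarithmic gap separates our necessary and sufficient conditions.

The group property is essential to Proposition 1. Sets such as the permutations moving few entries, and the least-absolute-deviation program that Peng et al. (2021) use for them, are not covered. Finally, (2) is nonconvex in $T$. We have characterized its minimizers, and we make no claim about computing them efficiently.
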